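# Mixing in Time and Space for Lattice Spin Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer, Sinclair, Vigoda and Weitz related strong spatial mixing to $O(n\log n)$ mixing of the heat-bath Glauber dynamics for nearest-neighbor systems on $\mathbb{Z}^d$ with finitely many spins, both properties being uniform over all finite regions and boundary configurations. We give a short proof of their results. As in their paper, hard constraints are allowed if the system is permissive and its legal configurations are connected under single-site moves. One induction on the volume shows that spatial mixing implies temporal mixing, for single-site and block dynamics alike, and it needs no monotonicity. The only outside tools are textbook facts about finite Markov chains and relative entropy.

## 1 Introduction

A lattice spin system can be said to mix in two senses. It mixes *in space* if a spin on the boundary of a region has exponentially small influence on distant spins in equilibrium. It mixes *in time* if the Glauber dynamics, which repeatedly resamples the spin at a random site, approaches equilibrium on any region of $n$ sites in $O(n\log n)$ steps. On $\mathbb{Z}^d$ these properties are equivalent. The equivalence is due to Stroock and Zegarlinski [15] and was refined by Lu and Yau [10] and Martinelli and Olivieri [11], in the language of logarithmic Sobolev inequalities.

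Dyer, Sinclair, Vigoda and Weitz [9] gave an account based on coupling. They showed that temporal mixing implies spatial mixing, and they proved the converse for the single-site dynamics of monotone systems and for the large-block dynamics of general systems. The converse takes three arguments: an induction with six coupled chains that gives $O(n\log^2 n)$, a bootstrap that removes a logarithm, and a path coupling analysis of blocks.

Several other routes from space to time are known. For monotone systems, the censoring inequality gives shorter proofs (Peres and Winkler [14], Mossel and Sly [13]). For general systems, Cesi [5] and Dai Pra, Paganoni and Posta [8] prove an entropy inequality for two overlapping rectangles and iterate it over a sequence of scales; see also [4]. One can also go through spectral independence [2, 6].

The proof closest to ours is Marton's [12]. She bounds relative entropy by removing one site at a time. To control the cost of a removal, she shows that a block dynamics contracts a Wasserstein-like distance, using a coupling that is simultaneously optimal on nested regions and a matrix norm estimate.

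We show that the cost of a removal can be controlled by the induction hypothesis itself. A telescoping sum bounds this cost by the entropies in the boxes around the removed site, with exponentially small weights on the large boxes. If we remove the site where the local entropy is largest, the large boxes account for at most half of the bound and can be absorbed. This argument, given in Lemma 5.1 and Theorem 5.2, needs no coupling, censoring, transportation distance or recursion over scales. We also shorten the opposite direction, by localizing the Gibbs distribution before running the dynamics.

The equivalence is known, and our contribution is its proof. Removing a site by the chain rule, and comparing entropy with variation distance in both directions, are taken from [12]. Conditioning on spins one at a time and absorbing long-range terms into the constant being estimated go back to the martingale method of [10]. Since we use relative entropy, ours is not a pure coupling proof of the kind sought in [9] for the general single-site case.

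Section 2 gives the definitions and results, and Sect. 3 collects standard tools. Section 4 goes from time to space, and Sect. 5 from space to time.

## 2 Definitions and statements of results

### 2.1 Spin systems

Write $\mathrm{dist}$ for graph distance in $\mathbb{Z}^d$. For a finite set of sites $\Psi$, let $\partial\Psi$ be the set of sites outside $\Psi$ that have a neighbor in $\Psi$. A *spin system* is specified by a finite set $S$, a symmetric pair potential $U:S\times S\to\mathbb{R}\cup\{\infty\}$ and a self potential $W:S\to\mathbb{R}$. Given a boundary configuration $\tau\in S^{\partial\Psi}$, the *Gibbs distribution* on $S^\Psi$ is

$$\mu_\Psi^\tau(\sigma)\ \propto\ \exp\Big(-\sum_{\{u,v\}}U(\sigma[u],\sigma[v])-\sum_{v\in\Psi}W(\sigma[v])\Big).$$

The first sum is over the edges that meet $\Psi$, and $\sigma$ is extended to $\partial\Psi$ by $\tau$.

Gibbs distributions have the *Markov property*. If $A\subseteq\Psi$ and we condition on a configuration $\eta$ of $\Psi\setminus A$, then the distribution on $A$ is again a Gibbs distribution, with boundary spins read from $\eta$ and $\tau$. We denote it by $\mu_A^\eta$.

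When $\Psi$ is understood, we write

$$B_r(v)=\{u\in\Psi:\|u-v\|_\infty\le r\}.$$

This box has at most $(2r+1)^d$ sites.

### 2.2 The Glauber dynamics

Fix $\Psi$ and $\tau$, and let $n=|\Psi|$. For $A\subseteq\Psi$, let $P_A$ be the transition matrix that keeps the configuration $\eta$ outside $A$ and resamples $A$ from $\mu_A^\eta$. The Markov property gives $P_AP_{A'}=P_A$ whenever $A'\subseteq A$.

For an integer $L\ge1$, a *block* is a nonempty intersection of $\Psi$ with a translate of $\{1,\dots,L\}^d$. A step of the heat-bath dynamics $HB(L)$ applies $P_A$ for a uniformly random block $A$. The single-site *Glauber dynamics* is $HB(1)$.

Each site lies in at most $L^d$ blocks and is the coordinatewise minimum of some block. So the number $m$ of blocks satisfies $n\le m\le L^dn$, whether or not repeated blocks are counted.

### 2.3 Temporal and spatial mixing

We write $\|\cdot\|$ for total variation distance and $\|\cdot\|_\Lambda$ for the distance between projections on $S^\Lambda$. A random configuration is identified with its distribution. The following definitions are those of [9].

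**Definition 2.1.** *A dynamics has* optimal temporal mixing *if there are $b,c>0$ such that, for every $\Psi$ and $\tau$, every two instances $(X_t),(Y_t)$ of the chain and every positive integer $k$,*

$$\|X_{kn}-Y_{kn}\|\le bn\,e^{-ck},\qquad n=|\Psi|.$$

**Definition 2.2.** *A system has* strong spatial mixing *if there are $\alpha,\beta>0$ such that, for all $\Lambda\subseteq\Psi$, all $u\in\partial\Psi$ and all boundary configurations $\tau,\tau^u$ that differ only at $u$,*

$$\|\mu_\Psi^\tau-\mu_\Psi^{\tau^u}\|_\Lambda\le\beta|\Lambda|\,e^{-\alpha\,\mathrm{dist}(u,\Lambda)}.$$

We may and do assume that $b,\beta\ge1$.

### 2.4 Systems with hard constraints

A configuration of $\Psi$ is *legal* if $U$ is finite on every edge that meets $\Psi$. The system is *permissive* if a legal configuration exists for every $\Psi$ and $\tau$. We assume this throughout, so all the distributions and updates above are well defined. The chains in Definition 2.1 may start from illegal configurations.

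The system is *connected* if, for every $\Psi$ and $\tau$, the Glauber dynamics is irreducible on the legal configurations. Permissiveness and connectedness are both standing assumptions in [9, Sect. 2.5], and both are automatic when $U$ is finite.

### 2.5 Results

**Theorem 2.3.** *In a permissive system, if $HB(L)$ has optimal temporal mixing for some $L\ge1$, then strong spatial mixing holds.*

**Theorem 2.4.** *In a permissive, connected system with strong spatial mixing, $HB(L)$ has optimal temporal mixing for every $L\ge1$. In particular, the single-site dynamics does.*

**Theorem 2.5.** *In a permissive system with strong spatial mixing, $HB(L)$ has optimal temporal mixing for all sufficiently large $L$.*

Each statement contains the theorem with the same number in [9]. There, Theorem 2.3 is proved for $L=1$ and Theorem 2.4 for monotone systems and $L=1$.

## 3 Preliminaries

The material in this section is standard and uses no mixing assumption.

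### 3.1 Relative Entropy

Let $\nu$ and $\mu$ be distributions on a finite set, with $\nu$ supported in the support of $\mu$. Their *relative entropy* is $D(\nu\|\mu)=\sum_x\nu(x)\log(\nu(x)/\mu(x))$. It is nonnegative, convex in $\nu$, and does not increase under projection. The *chain rule* says that it equals the relative entropy of a projection plus the $\nu$-average of the relative entropies of the conditional distributions given that projection. See [7] for these facts.

If $\mu_{\min}$ is the least positive value of $\mu$, then

$$2\|\nu-\mu\|^2\ \le\ D(\nu\|\mu)\ \le\ \frac{2}{\mu_{\min}}\|\nu-\mu\|^2.\tag{1}$$

The lower bound is Pinsker's inequality [7]. For the upper bound, $\log y\le y-1$ gives $D(\nu\|\mu)\le\sum_x(\nu(x)-\mu(x))^2/\mu(x)$, and the positive and negative parts of $\nu-\mu$ each have mass $\|\nu-\mu\|$.

Now let $\mu=\mu_\Psi^\tau$, and let $\nu$ be any distribution on the legal configurations. For $A\subseteq\Psi$, define the *entropy in $A$* by

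$$h(A)=\mathrm{E}_\eta\,D(\nu^\eta\|\mu_A^\eta).$$

Here $\eta$ is the configuration of $\Psi\setminus A$ under $\nu$, and $\nu^\eta$ is the conditional distribution on $A$ given $\eta$. Thus $h(\emptyset)=0$ and $h(\Psi)=D(\nu\|\mu)$.

The distribution $\nu P_A$ agrees with $\nu$ outside $A$ and has conditional distributions $\mu_A^\eta$ inside. Writing $D_\Lambda$ for the relative entropy of the projections on $S^\Lambda$, we therefore get from the chain rule

$$h(A)=D(\nu\|\nu P_A),\qquad h(\Psi)-h(A)=D(\nu P_A\|\mu)=D_{\Psi\setminus A}(\nu\|\mu).\tag{2}$$

In particular, $h(A)$ is nondecreasing in $A$.

Finally, let $h^\eta$ be the function defined in the same way from the pair $\nu^\eta,\mu_A^\eta$. Conditioning on $\Psi\setminus A$ and then on $A\setminus A'$ is the same as conditioning on $\Psi\setminus A'$, so

$$\mathrm{E}_\eta\,h^\eta(A')=h(A')\qquad\text{for }A'\subseteq A.\tag{3}$$

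### 3.2 A Lower Bound on Marginals

**Lemma 3.1.** *In a permissive system there is $p>0$ such that every probability $\mu_\Psi^\tau(\sigma[v]=s)$ is either zero or at least $p$. Consequently, every legal configuration has probability at least $p^{|\Psi|}$.*

**Proof:** Suppose the probability is positive. Let $A$ consist of $v$ and its neighbors in $\Psi$, and let $\eta$ be any configuration of $\Psi\setminus A$. Place $s$ at $v$, and use permissiveness to fill $A\setminus\{v\}$ legally. The only other edges meeting $A$ join $v$ to $\partial\Psi$, and $U$ is finite on them because $s$ has positive probability. Hence $\mu_A^\eta(\sigma[v]=s)>0$.

By translation invariance, only finitely many numbers arise in this way. Let $p$ be the least of them, and average over $\eta$. The second assertion follows by revealing the spins one at a time and using the Markov property. ■

### 3.3 Entropy and Mixing Time

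Say that *entropy factorizes at radius $R$* if there is a constant $K$ such that, for every $\Psi$, every $\tau$ and every $\nu$ on the legal configurations,

$$h(\Psi)\ \le\ K\sum_{v\in\Psi}h(B_R(v)).\tag{4}$$

The case $R=0$ is known as approximate tensorization, and its consequence for mixing is well known [3, 12].

**Lemma 3.2.** *If entropy factorizes at radius $R$ in a permissive system, then $HB(L)$ has optimal temporal mixing for every $L\ge2R+1$.*

**Proof:** Each $B_R(v)$ lies in a block, and a block contains at most $L^d$ sites $v$. So (4) gives $h(\Psi)\le KL^d\sum_Ah(A)$, where the sum is over blocks. Let $P=\frac1m\sum_AP_A$ and $\gamma=1/(KL^{2d})$. By convexity and (2),

$$D(\nu P\|\mu)\ \le\ h(\Psi)-\frac1m\sum_Ah(A)\ \le\ \Big(1-\frac\gamma n\Big)D(\nu\|\mu).$$

From a legal start, the initial relative entropy is at most $n\log(1/p)$. By (1), the distance to $\mu$ after $t$ steps is then at most $\sqrt{n\log(1/p)}\,e^{-\gamma t/(2n)}$.

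Now consider an arbitrary start. An update makes $U$ finite on all edges meeting the updated block and leaves the other edges alone. So the configuration is legal once every site has been updated. This fails at time $t$ with probability at most $n(1-1/m)^t$. Taking $t=\lfloor kn/2\rfloor\ge(k-1)n/2$ and applying the previous bound to the remaining steps gives

$$\|X_{kn}-\mu\|\ \le\ n\,e^{-(k-1)/(2L^d)}+\sqrt{n\log(1/p)}\;e^{-\gamma(k-1)/4}.$$

The same holds for $Y_{kn}$, and the triangle inequality finishes the proof. ■

## 4 From Temporal to Spatial Mixing

As in [9, 15], we run the dynamics long enough to mix, but too briefly for the boundary to be felt in $\Lambda$. The count of paths of disagreement is the one in [9], where it is credited to van den Berg (see [1]). Our change is to begin by shrinking $\Psi$ to a neighborhood of $\Lambda$. Definition 2.1 then applies directly, so the projected mixing lemma of [9] is unnecessary.

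**Proof of Theorem 2.3:** Let $\Lambda\ne\emptyset$, $\Psi$, $u$, $\tau$ and $\tau^u$ be as in Definition 2.2. Put

$$r=\mathrm{dist}(u,\Lambda),\qquad A=\{v\in\Psi:\mathrm{dist}(v,\Lambda)<r\},\qquad n=|A|\le(2r)^d|\Lambda|.$$

A site of $\partial A$ at distance less than $r$ from $\Lambda$ belongs to $\partial\Psi\setminus\{u\}$. By the Markov property, it therefore suffices to bound $\|\mu_A^\eta-\mu_A^{\eta'}\|_\Lambda$ for boundary configurations $\eta,\eta'$ of $A$ that differ only at distance at least $r$ from $\Lambda$.

Run $HB(L)$ on $A$ with these two boundary configurations, from a common initial configuration, and call the chains $(X_t)$ and $(Y_t)$. Use the same block in both at each step, and give it the same new spins whenever the chains agree on its boundary.

Suppose the chains disagree at $v_1\in\Lambda$ at time $kn$. Just before the last update of $v_1$, they disagreed at some site $v_2$ on the boundary of the updated block, so $\|v_1-v_2\|_\infty\le L$. If $v_2\in A$, repeat the argument with the preceding update of $v_2$, and so on. The sequence can end only at a site where $\eta$ and $\eta'$ differ. It therefore begins with at least $\ell=\lceil r/(dL)\rceil$ sites of $A$, updated at strictly decreasing times.

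A given site is updated at a given time with probability at most $L^d/n$, and different steps are independent. Let $a=(L(2L+1))^d$ and $k=\lfloor\ell/(e^2a)\rfloor$. A union bound over sites and times gives

$$\|X_{kn}-Y_{kn}\|_\Lambda\ \le\ |\Lambda|(2L+1)^{d\ell}\binom{kn}{\ell}\Big(\frac{L^d}{n}\Big)^{\ell}\ \le\ |\Lambda|\Big(\frac{eak}{\ell}\Big)^{\ell}\ \le\ |\Lambda|e^{-\ell}.$$

By Definition 2.1, each chain is within $bne^{-ck}$ of its own Gibbs distribution at time $kn$. (This is trivial if $k=0$.) Hence

$$\|\mu_A^\eta-\mu_A^{\eta'}\|_\Lambda\ \le\ |\Lambda|\big(2b(2r)^de^{-ck}+e^{-\ell}\big).$$

Since $\ell\ge r/(dL)$ and $k\ge r/(e^2adL)-1$, the right side is at most $\beta|\Lambda|e^{-\alpha r}$ for constants $\alpha,\beta>0$ that depend only on $b,c,d$ and $L$. ■

## 5 From Spatial to Temporal Mixing

By Lemma 3.2, our task is to prove (4). We do so by induction on $|\Psi|$. The first step bounds the entropy lost in removing one site, by updating larger and larger boxes around it.

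**Lemma 5.1.** *Suppose a permissive system has strong spatial mixing, and let $a_r=p^{-1/2}\beta(2r+1)^de^{-\alpha r}$. Then for all $\Psi,\tau,\nu$ and all $v\in\Psi$,*

$$\sqrt{h(\Psi)-h(\Psi\setminus\{v\})}\ \le\ \sum_{r\ge0}a_r\sqrt{h(B_r(v))}.$$

**Proof:** Write $B_r=B_r(v)$. Choose a $\{0,1\}$-valued function $f$ of the spin at $v$ with $\nu(f)-\mu(f)=\|\nu-\mu\|_{\{v\}}$. Set $f_{-1}=f$ and $f_r=P_{B_r}f$ for $r\ge0$. Then $f_r=P_{B_r}f_{r-1}$, and $f_r$ is the constant $\mu(f)$ as soon as $B_r=\Psi$.

For $r\ge1$, the function $f_{r-1}$ depends only on the spins in $B_r\setminus B_{r-1}$. There are at most $(2r+1)^d$ of these, all at distance at least $r$ from $v$. Changing them one at a time and applying strong spatial mixing in $B_{r-1}$ gives

$$\max f_{r-1}-\min f_{r-1}\ \le\ \beta(2r+1)^de^{-\alpha r}=\sqrt p\,a_r.$$

This also holds for $r=0$, since $\beta\ge1$. Therefore

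$$\|\nu-\mu\|_{\{v\}}=\sum_{r\ge0}\nu(f_{r-1}-f_r)=\sum_{r\ge0}(\nu-\nu P_{B_r})(f_{r-1})\ \le\ \sqrt p\sum_{r\ge0}a_r\|\nu-\nu P_{B_r}\|.$$

It remains to note that, by (1), (2) and Lemma 3.1,

$$h(\Psi)-h(\Psi\setminus\{v\})=D_{\{v\}}(\nu\|\mu)\le\frac2p\|\nu-\mu\|_{\{v\}}^2\qquad\text{and}\qquad\|\nu-\nu P_{B_r}\|^2\le\frac12h(B_r).\qquad■$$

**Theorem 5.2.** *In a permissive system with strong spatial mixing, entropy factorizes at some radius $R$.*

**Proof:** Choose $R\ge0$ and $K$ so that

$$\sum_{r>R}a_r(2r+1)^{d/2}\le\frac12,\qquad \sum_{r\ge0}a_r=\frac12\sqrt K.$$

We prove (4), for all $\tau$ and $\nu$, by induction on $|\Psi|$. The case $\Psi=\emptyset$ is trivial. For nonempty $\Psi$, write $g(u)=h(B_R(u))$, and suppose for a contradiction that

$$\delta=h(\Psi)-K\sum_{u\in\Psi}g(u)>0.$$

For a proper subset $A$ of $\Psi$, apply the induction hypothesis to $\nu^\eta$ and $\mu_A^\eta$, and average using (3). This gives

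$$h(A)\ \le\ K\sum_{u\in A}h(B_R(u)\cap A)\ \le\ K\sum_{u\in A}g(u).\tag{5}$$

Let $v$ be a site at which $g$ is largest, and put $M=Kg(v)+\delta$. From (5) and the definition of $\delta$ we have

$$h(\Psi)-h(\Psi\setminus\{v\})\ge M\qquad\text{and}\qquad h(A)\le|A|\,M\quad\text{for all }A\subseteq\Psi,\text{ including }A=\Psi.$$

Now apply Lemma 5.1 at $v$, bounding $h(B_r(v))$ by $g(v)$ for $r\le R$ and by $(2r+1)^dM$ for $r>R$. We obtain

$$\sqrt M\ \le\ \sqrt{g(v)}\sum_{r\le R}a_r+\sqrt M\sum_{r>R}a_r(2r+1)^{d/2}\ \le\ \frac12\sqrt{Kg(v)}+\frac12\sqrt M.$$

Thus $M\le Kg(v)$, which contradicts $\delta>0$. ■

**Proof of Theorem 2.5:** Combine Theorem 5.2 with Lemma 3.2. ■

Passing from boxes of radius $R$ to single sites involves only finitely many Markov chains. This is the one place where we use connectedness.

**Proof of Theorem 2.4:** Let $R$ and $K$ be as in Theorem 5.2. First suppose that $\Psi$ is nonempty and lies in a cube of side $2R+1$. Let $P$ be its Glauber transition matrix on the legal configurations. This chain is irreducible and has a positive diagonal, so there is $T$ such that $\|\nu P^T-\mu\|\le\frac12\|\nu-\mu\|$ for all $\nu$. By the triangle inequality,

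$$\|\nu-\mu\|\ \le\ 2\|\nu-\nu P^T\|\ \le\ 2T\|\nu-\nu P\|\ \le\ 2T\max_{u\in\Psi}\|\nu-\nu P_{\{u\}}\|.$$

By (1) and (2), it follows that $h(\Psi)\le C\sum_{u\in\Psi}h(\{u\})$ with $C=4T^2/\mu_{\min}$. Up to translation there are only finitely many such pairs $(\Psi,\tau)$, so one constant $C$ serves for all of them.

For arbitrary $\Psi$, averaging this inequality by (3) gives $h(B_R(v))\le C\sum_{u\in B_R(v)}h(\{u\})$. Substituting in (4),

$$h(\Psi)\ \le\ KC(2R+1)^d\sum_{u\in\Psi}h(\{u\}).$$

So entropy factorizes at radius $0$, and Lemma 3.2 applies for every $L\ge1$. ■

**Remark:** The induction passes through subsets of arbitrary shape. It therefore uses the fact that Definition 2.2, like the definition in [9], covers all finite regions. We make no claim under the weaker hypothesis of [10, 11], which concerns only regions of regular shape.
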